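\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\usepackage{fullpage}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]

\newcommand{\FSe}{\text{FS}_\varepsilon}
\newcommand{\FSz}{\text{FS}_0}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Forward Stagewise Regression can be Stopped\\ Near-Optimally on Every Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boosting is regularized by stopping it early, so its statistical performance rests on the choice of the number of iterations. We give a data-driven choice for Incremental Forward Stagewise Regression ($\FSe$) under Gaussian noise. For small $\varepsilon$, its prediction error matches that of the best iterate in hindsight, up to a factor arbitrarily close to one and an additive logarithmic term. The guarantee holds for every model matrix and every mean vector, and it does not involve the number of predictors. With $n$ observations the rule costs $O(\log n)$ runs of $\FSe$. It also selects, with the same guarantee, from any finite family of Lipschitz estimators. In addition we determine the exact degrees of freedom of infinitesimal forward stagewise regression. We show that the resulting $C_p$ rule can lose a term of order $n^{1/3}$ in squared error, but that it is accurate enough to estimate an unknown noise level.
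\end{abstract}

\section{Introduction}
Incremental Forward Stagewise Regression ($\FSe$) is the basic model of boosting with small steps \cite{LARS,HTTW}. When there are many predictors it ends by fitting the noise, and the useful models are the ones it passes on the way. Freund, Grigas and Mazumder \cite{FGM13,FGM17} showed that $\FSe$ is subgradient descent on the largest correlation between the residuals and the predictors. From this they derived bounds on the training fit and on the size of the coefficients after $k$ iterations. These bounds describe a tradeoff in $k$. They leave open how to find, from the data, the $k$ that predicts best.

In this paper we show that the subgradient interpretation leads to an answer. Although the greedy choices of $\FSe$ are discontinuous in the response, subgradients are monotone, and so the fitted values are almost a Lipschitz function of the response. We use this to construct a stopping index $\hat k$ with the following property. Suppose that $\by\sim N(\mu,\sigma^2I_n)$, that the predictors have norm at most one, and that $\kappa\in(0,1/8]$. Then with high probability
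\begin{equation}\label{intro}
\|\bX\beta^{\hat k}-\mu\|\ \le\ (1+6\kappa)\min_{0\le k\le K}\|\bX\beta^{k}-\mu\|
+O\Big(\sigma\sqrt{\ln(nK)/\kappa}+\varepsilon\sqrt K\Big)\ .
\end{equation}
The minimum is over the iterates computed from the same data $\by$. There is no sparsity assumption and no eigenvalue assumption. The number of predictors does not appear, so they may be, for example, all normalized regression trees from a finite class.

\subsection*{Related Work, and Contributions}
Three lines of work bear on \eqref{intro}.\medskip

\noindent\textbf{Early Stopping of Boosting:} When boosting is linear in the response, as with a fixed kernel, stopping is well understood \cite{RWY,BHR}. In particular, Kneip \cite{Kneip} proved that Mallows' $C_p$ competes with the best member of any ordered family of linear smoothers. For greedy boosting, Zhang and Yu \cite{ZY} and B\"uhlmann \cite{Buh} proved consistency. Rates for data-driven rules are known under sparsity and design conditions, for $L_2$Boosting \cite{LSK} and for its orthogonal variant \cite{Stan}. Su, Li and Liu \cite{SLL} obtain a rate under a premise on the $\ell_1$ norm of the stopped iterate. To our knowledge, \eqref{intro} is the first bound that compares a stopped greedy method with its own best iterate on an arbitrary fixed design. Theorem \ref{main} gives the precise statement, together with versions for the entire limiting path and for unknown $\sigma$.\medskip

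\noindent\textbf{Degrees of Freedom:} The classical way to stop is by $C_p$, which requires the degrees of freedom of the fit. For boosting, the proposals include the trace of a hat matrix that ignores variable selection \cite{Buh}, the number of linear pieces of the limiting path \cite{LARS,Hastie}, and the number of selected variables \cite{BH}. These are approximations, and their merits are debated in \cite{Hastie,BH}. Theorem \ref{df} gives an exact formula for the limit $\FSz$ of $\FSe$, at any fixed arc length and for every design. Theorem \ref{cp} and Example \ref{cube} show that the worst-case remainder of exact $C_p$, on the scale of \eqref{intro}, is $\sigma n^{1/6}$ up to logarithms. A different rule is therefore needed for \eqref{intro}.\medskip

\noindent\textbf{Selection among Nonlinear Estimators:} The closest earlier result is due to Bellec and Zhang \cite{BZ}, who select among Lipschitz estimators by Stein's unbiased risk estimate. Their remainder is polynomial in the number of candidates and is of order $\sigma n^{1/4}$ in the worst case. Baraud, Giraud and Huet \cite{BGH} allow arbitrary estimators, with a remainder that measures how well these are approximated by a given collection of linear spaces. Another approach adds and subtracts synthetic noise to split $\by$ into independent copies \cite{Nem,Fission,OLT}. It evaluates each estimator at an inflated noise level, where its error may be quite different.

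We start from this splitting and remove the inflation. We shrink the training copy until its noise level is exactly $\sigma$, and we replace the lost part of the signal by the current fit. Replacing withheld data by fitted values is reminiscent of the leave-one-out lemma of Craven and Wahba \cite{CW}. The result, Theorem \ref{general}, is an oracle inequality with a logarithmic remainder for arbitrary Lipschitz estimators.

\subsection{Notation}
We observe $\by=\mu+\sigma z$, where $\mu\in\R^n$ is arbitrary, $\sigma>0$ and $z\sim N(0,I)$. The model matrix $\bX\in\R^{n\times p}$ is fixed, and its columns satisfy $\|\bX_j\|\le1$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Superscripts index sequences of vectors. The letter $C$ denotes absolute constants, and $\delta\in(0,1)$ is a failure probability. Ties are broken in favor of the smallest index.

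We use Gaussian concentration \cite{BLM} in the following form: if $\varphi:\R^n\to\R$ is $L$-Lipschitz and $\Lambda>0$, then
\begin{equation}\label{conc}
\Pr\big(\varphi(z)>\E\varphi(z)+L\sqrt{2\Lambda}\,\big)\le e^{-\Lambda}\ .
\end{equation}
In particular, $\|z\|\le\sqrt n+\sqrt{2\Lambda}$ with probability at least $1-e^{-\Lambda}$.

\section{Forward Stagewise Regression and the Subgradient Flow: A Brief Review}
Let $f(r):=\|\bX^Tr\|_\infty$, and let $Q$ be the convex hull of the vectors $\pm\bX_j$. Then $|g^Tr|\le f(r)$ for all $g\in Q$, and $\partial f(r)=\{g\in Q: g^Tr=f(r)\}$ is a face of $Q$. If $g\in\partial f(r)$ and $\bar g\in\partial f(\bar r)$, then
\begin{equation}\label{mono}
(g-\bar g)^T(r-\bar r)=[f(r)-\bar g^Tr]+[f(\bar r)-g^T\bar r]\ \ge\ 0\ .
\end{equation}

\begin{algorithm}
\caption{Incremental Forward Stagewise Regression ($\FSe$)}\label{fse}
\begin{algorithmic}
\STATE Start from $\beta^0=0$ and $r^0=\by$. For $k=0,1,\ldots$:
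\STATE 1. Find $j_k\in\argmax_j|\bX_j^Tr^k|$ and let $s_k:=\sgn(\bX_{j_k}^Tr^k)$.
\STATE 2. Obtain $\beta^{k+1}$ by adding $\varepsilon s_k$ to coordinate $j_k$ of $\beta^k$, and set $r^{k+1}\gets r^k-\varepsilon s_k\bX_{j_k}$.
\end{algorithmic}
\end{algorithm}

The observation of \cite{FGM13} is that $s_k\bX_{j_k}\in\partial f(r^k)$ in Algorithm \ref{fse}. The continuous counterpart of the algorithm is thus the flow
\begin{equation}\label{flow}
\dot r_t\in-\partial f(r_t)\ \text{ for almost all }t\ge0\ ,\qquad r_0=\by\ .
\end{equation}
We call this flow $\FSz$ and call $t$ the arc length. The fitted values of the two methods are
\[
u^k(\by):=\by-r^k(\by)=\bX\beta^k\qquad\text{and}\qquad u_t(\by):=\by-r_t(\by)\ .
\]
The facts in this section are standard in nature; see \cite{Brezis} for subgradient flows and \cite{LARS,HTTW} for the piecewise linear path. We include proofs because we make no general position assumption on $\bX$.

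\begin{proposition}\label{path}
The flow \eqref{flow} has a unique Lipschitz solution. There are times $0=t_0<\cdots<t_q<t_{q+1}=\infty$ and vectors $g^0,\ldots,g^q=0$ of strictly decreasing norm such that $\dot r_t=-g^i$ on $(t_i,t_{i+1})$. The vector $g^i$ is the point of least norm in $\partial f(r_{t_i})$, and for $i\ge1$ this face also contains $g^{i-1}$. Only finitely many sequences $(g^0,\ldots,g^q)$ occur as $\by$ varies.
\end{proposition}

\begin{proof}
By \eqref{mono} the distance between two solutions cannot increase, which gives uniqueness. Given $r$, let $g$ be the point of least norm in $\partial f(r)$. The function $s\mapsto f(r-sg)-g^T(r-sg)$ is convex and nonnegative, so the values $s\ge0$ with $g\in\partial f(r-sg)$ form a closed interval. Each signed column $a\in\partial f(r)$ satisfies $a^Tg\ge\|g\|^2$, and every other signed column satisfies $a^Tr<g^Tr$. Hence the interval has positive length. If $g\ne0$ the interval is bounded, because $f\ge0$.

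We follow the direction $-g$ to the end of the interval and repeat. The new face contains $g$. Its point of least norm differs from $g$, since otherwise the interval could be extended, and so it has smaller norm. As $Q$ has finitely many faces, the construction ends with $g=0$, and only finitely many sequences are possible.
\end{proof}

\begin{lemma}\label{stable}
For all $x,\bar x\in\R^n$, all $k\ge0$ and all $0\le s\le t$:
\begin{align}
\|r^k(x)-r^k(\bar x)\|^2&\le\|x-\bar x\|^2+4k\varepsilon^2\ ,\qquad \|r_t(x)-r_t(\bar x)\|\le\|x-\bar x\|\ ,\label{s1}\\
\|r^k(x)-r_{k\varepsilon}(x)\|^2&\le2k\varepsilon^2\ ,\label{s2}\\
\|r_s(x)-r_t(x)\|^2&\le2\big(\|r_s(x)\|^2-\|r_t(x)\|^2\big)\ .\label{s3}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{mono}, one iteration increases the squared distance between two runs by at most $\varepsilon^2\|g-\bar g\|^2\le4\varepsilon^2$, and the flow does not increase it. This gives \eqref{s1}.

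For \eqref{s2}, let $\bar r_t$ interpolate the iterates linearly, so that it has velocity $-\bar g$ on $(k\varepsilon,(k+1)\varepsilon)$ with $\bar g\in\partial f(r^k)$. Write $g_t:=-\dot r_t$. Since $(g_t-\bar g)^Tr_t\ge0$,
\[
\tfrac{d}{dt}\|\bar r_t-r_t\|^2=2(g_t-\bar g)^T(\bar r_t-r_t)\le2\big[f(\bar r_t)-\bar g^T\bar r_t\big]\le4(t-k\varepsilon)\ .
\]
The last step holds because $r\mapsto f(r)-\bar g^Tr$ is $2$-Lipschitz and vanishes at $r^k$. Each iteration therefore contributes at most $2\varepsilon^2$.

Finally, $f(r_t)$ is nonincreasing by Proposition \ref{path}, and $\frac d{dt}\|r_t\|^2=-2f(r_t)$. Hence
\[
\|r_s-r_t\|^2=2\int_s^tg_v^T(r_v-r_t)\,dv\le4\int_s^tf(r_v)\,dv=2\big(\|r_s\|^2-\|r_t\|^2\big)\ .\qedhere
\]
\end{proof}

Inequality \eqref{s2} shows that $\FSe$ converges to $\FSz$ on every design.

\section{Degrees of Freedom of $\FSz$}
The degrees of freedom of the fit $u_t$ are $\mathrm{df}(t):=\sigma^{-2}\sum_{i}\mathrm{Cov}(u_t(\by)_i,\by_i)$. Since $u_t$ is Lipschitz, Stein's identity \cite{Stein} states that $\mathrm{df}(t)=\E\tr\nabla u_t(\by)$. We now compute this Jacobian from the path.

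\subsection{The Jacobian is a Product of Relaxed Projections}
Let $d^i:=g^{i-1}-g^i$ be the change of direction at the $i$th breakpoint. If $m$ is the number of breakpoints in $(0,t]$, define
\begin{equation}\label{defD}
P_i:=I-\frac{d^i(d^i)^T}{(d^i)^Tg^{i-1}}\ ,\qquad M_t:=P_m\cdots P_1\ ,\qquad D_t:=\tr(I-M_t)\ .
\end{equation}
Since $g^i$ has least norm in a face containing $g^{i-1}$, we have $(d^i)^Tg^i\ge0$, that is, $(d^i)^Tg^{i-1}\ge\|d^i\|^2>0$. Thus $P_i$ multiplies the direction $d^i$ by a number in $[0,1)$ and fixes its orthogonal complement. Factors of this kind are known in nonsmooth dynamics as saltation matrices.

\begin{theorem}\label{df}{\bf (Degrees of Freedom of $\FSz$)}
For every $\bX$ and $t\ge0$ we have $r_t(\by)=M_t\by-tg^m$, and $\nabla u_t(\by)=I-M_t$ for almost every $\by$. Consequently, for every $\mu$,
\[
\mathrm{df}(t)=\E D_t\ .
\]
Moreover $\frac12\|I-M_t\|_F^2\le D_t\le m$. If the faces $\partial f(r_s)$ only grow along the path, then $D_t=m$.
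\end{theorem}

\begin{proof}
On the $i$th piece write $r_s=b^i-sg^i$, with $b^0=\by$. Continuity at $t_i$ gives $b^i=b^{i-1}-t_id^i$. Both $g^{i-1}$ and $g^i$ lie in $\partial f(r_{t_i})$, so
\[
0=(d^i)^Tr_{t_i}=(d^i)^Tb^{i-1}-t_i(d^i)^Tg^{i-1}\ .
\]
Solving for $t_i$ yields $b^i=P_ib^{i-1}$, which proves the first identity.

By Proposition \ref{path}, the pair $(M_t,g^m)$ takes finitely many values $(M,g)$. Two Lipschitz maps have the same Jacobian at almost every point where they agree \cite{EG}. We apply this to $r_t$ and each of the finitely many maps $x\mapsto Mx-tg$, and obtain $\nabla r_t=M_t$ almost everywhere.

As $\|M_t\|\le1$, we have $\|I-M_t\|_F^2=n-2\tr M_t+\|M_t\|_F^2\le2D_t$. Also $I-M_t=\sum_{i=1}^m(I-P_i)P_{i-1}\cdots P_1$ is a sum of $m$ matrices of rank and norm at most one, so $D_t\le m$.

If the faces only grow, then $(g^l-g^i)^Tr_s=0$ throughout the $i$th piece for every $l\le i$. Differentiating in $s$ gives $(g^l)^Tg^i=\|g^i\|^2$. It follows that $(d^i)^Tg^{i-1}=\|d^i\|^2$ and that the $d^i$ are mutually orthogonal. Hence $I-M_t$ is an orthogonal projection of rank $m$.
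\end{proof}

Counting steps, as in \cite{LARS,Hastie}, therefore always gives an upper bound. The number of breakpoints is exactly right as long as no predictor ceases to be maximally correlated.

\subsection{The Accuracy of $C_p$}
Fix a set $T$ of $K+1$ arc lengths containing $0$, and define
\begin{equation}\label{defcp}
C_p(t):=\|r_t\|^2+2\sigma^2D_t\ ,\qquad
\hat\sigma^2:=\min\left\{\frac{\|r_t\|^2}{n-2D_t}\ :\ t\in T,\ D_t\le\frac n4\right\}\ .
\end{equation}
By Theorem \ref{df}, $C_p(t)-n\sigma^2$ is an unbiased estimate of $\E\|u_t-\mu\|^2$. The ratio in \eqref{defcp} is the criterion of Rice \cite{Rice}, and it does not involve $\sigma$.

\begin{theorem}\label{cp}{\bf (Guarantees for $C_p$)}
Let $\rho:=\min_{t\in T}\|u_t(\by)-\mu\|$, and suppose that $\Lambda:=\ln(4(K+1)/\delta)\le n$. With probability at least $1-\delta$ both of the following hold.
\begin{itemize}
\item[(i)] The minimizer $\hat t$ of $C_p$ over $T$ satisfies
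$\|u_{\hat t}(\by)-\mu\|\le\big(1+(\Lambda/n)^{1/3}\big)\rho+C\sigma n^{1/6}\Lambda^{1/3}$.
\item[(ii)] If $\max\{\Lambda,\rho^2/\sigma^2\}\le10^{-4}n$, then $|\hat\sigma^2-\sigma^2|\le3\rho^2/n+60\sigma^2\sqrt{\Lambda/n}$.
\end{itemize}
\end{theorem}

\begin{proof}
By rescaling $\by$ and $T$ we may take $\sigma=1$. Put $\ell_t:=\|u_t-\mu\|^2$ and $S_t:=z^T(u_t-\mu)-D_t$. Then
\begin{equation}\label{cpid}
C_p(t)=\|z\|^2+\ell_t-2S_t\ .
\end{equation}
Let $\lambda:=\frac18(\Lambda/n)^{1/3}$ and $a:=n^{1/6}\Lambda^{1/3}$. We apply Lemma \ref{ramer} to the $2$-Lipschitz map $z\mapsto u_t(\mu+z)-\mu$, and use $\|\nabla u_t\|_F^2\le2D_t$. Outside an event of probability $2(K+1)e^{-\Lambda}$,
\[
|S_t|\le\lambda(\ell_t/2+2D_t)+\Lambda/\lambda\qquad\text{for all }t\in T\ .
\]
The chi-square bound of \cite{LM} gives $|\|z\|^2-n|\le2\sqrt{n\Lambda}+2\Lambda\le4\sqrt{n\Lambda}$ outside an event of probability $2e^{-\Lambda}$. The two exceptional events have total probability at most $\delta$. Outside them, $D_t\le\sqrt{5n\ell_t}+|S_t|$. We substitute this above and use $2\lambda\le1/4$, $\lambda\sqrt n=a/8$ and $\Lambda/\lambda=8a^2$, to obtain
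\begin{equation}\label{Sbound}
2|S_t|\ \le\ 2\lambda\ell_t+2a\sqrt{\ell_t}+22a^2\ \le\ \ell_t/2+26\sqrt{n\Lambda}\ .
\end{equation}
The first inequality and \eqref{cpid} give
\[
(1-2\lambda)\ell_{\hat t}-2a\sqrt{\ell_{\hat t}}\le(1+2\lambda)\rho^2+2a\rho+44a^2\ .
\]
Completing the squares yields $\sqrt{\ell_{\hat t}}\le(1+8\lambda)\rho+Ca$, which is (i).

The second inequality in \eqref{Sbound} and \eqref{cpid} give
\[
-30\sqrt{n\Lambda}\ \le\ \|r_t\|^2-(n-2D_t)\ \le\ \tfrac32\ell_t+30\sqrt{n\Lambda}\ .
\]
Every $t$ admitted in \eqref{defcp} has $n-2D_t\ge n/2$. Under the hypothesis of (ii), the $t$ attaining $\rho$ is admitted, because $D_t\le\sqrt{5n}\,\rho+\rho^2/4+13\sqrt{n\Lambda}\le n/4$. Dividing by $n-2D_t$ proves (ii).
\end{proof}

\begin{example}\label{cube}{\bf The exponent $1/6$ cannot be improved.}\\
Let the columns of $\bX$ be all vectors in $\{\pm n^{-1/2}\}^n$, and take $\mu=0$, $\sigma=1$ and $T=\{0,n^{1/6}\}$. Then $\rho=0$. Since $f(r)=\|r\|_1/\sqrt n$, the fit $u=u_t(z)$ at $t=n^{1/6}$ clips each coordinate of $z$ to $[-\alpha,\alpha]$, where $\alpha=n^{-1/3}$. Thus, almost surely,
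\[
C_p(t)-C_p(0)=\sum_{i=1}^n(u_i^2-2z_iu_i)+2\,\#\{i:|z_i|<\alpha\}\ .
\]
The mean of this difference is $\E\|u\|^2\sim n^{1/3}$. The sum has variance $O(n^{1/3})$, and the count is binomial with variance $\sim\sqrt{2/\pi}\,n^{2/3}$. So the difference, divided by $n^{1/3}$, converges in distribution to $N(1,4\sqrt{2/\pi})$, which is negative with probability greater than $1/4$. Also $\|u\|/n^{1/6}\to1$ in probability. For large $n$, exact $C_p$ therefore selects a fit with error at least $n^{1/6}/2$ with probability at least $1/4$.
\end{example}

\section{Stopping by Restored Validation}
The failure in Example \ref{cube} comes from the fluctuations of the Jacobian, which are large even though the fit is stable. We now give a rule that uses only the stability. Call measurable maps $u^0,\ldots,u^K:\R^n\to\R^n$ \emph{$(L,\eta)$-stable}, where $L\ge1$, if
\[
\|u^k(x)-u^k(\bar x)\|\le L\|x-\bar x\|+\eta\qquad\text{for all }k,\ x,\ \bar x\ .
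\]
By \eqref{s1}, the fits $u^0,\ldots,u^K$ of $\FSe$ are $(2,2\varepsilon\sqrt K)$-stable, and the fits of $\FSz$ are $(2,0)$-stable.

\begin{algorithm}
\caption{Restored Validation}\label{rv}
\begin{algorithmic}
\STATE Given: $\by$, maps $u^0,\ldots,u^K$, a noise level $\hat\sigma>0$, and $\kappa\in(0,1)$.
\STATE Let $N:=1+\lceil\frac14\log_2n\rceil$, $\pi_0:=(1-\kappa)^2$, and $\pi_j:=(1-\pi_0)2^{j-1}/(2^N-1)$ for $1\le j\le N$.\medskip
\STATE 1. Draw independent $w^0,\ldots,w^N\sim N(0,I)$, and for $0\le j\le N$ set
\[
y^j\gets\by+\hat\sigma\Big(w^j/\sqrt{\pi_j}-\sum_{i=0}^N\sqrt{\pi_i}\,w^i\Big)\ .
\]
\STATE 2. Set $c^0\gets y^0$. For $j=1,\ldots,N$ set
\[
x^j\gets(1-\kappa)y^0+\kappa c^{j-1}\ ,\qquad k_j\gets\argmin_{0\le k\le K}\|y^j-u^k(x^j)\|\ ,\qquad c^j\gets u^{k_j}(x^j)\ .
\]
\STATE 3. Return $\hat k:=k_N$ and the fit $u^{\hat k}(\by)$.
\end{algorithmic}
\end{algorithm}

When $\hat\sigma=\sigma$, the vectors $y^j\sim N(\mu,\sigma^2I/\pi_j)$ in Algorithm \ref{rv} are independent. One could simply train on $y^0$ and validate on another copy. However, $y^0$ is noisier than $\by$, and stability only bounds the effect of this by $O(\kappa\sigma\sqrt n)$. Validation costs about $\sigma/\sqrt\kappa$, and balancing the two terms gives $\sigma n^{1/6}$ again.

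The vector $(1-\kappa)y^0$, in contrast, has exactly the right noise level and lacks only the signal $\kappa\mu$. Step (2.) restores this signal from the previous fit. The remaining discrepancy is $\kappa$ times the error of that fit, so the effect of the dimension shrinks geometrically over the $N$ stages. For $\FSe$ each stage is a single run of Algorithm \ref{fse}, and $N=6$ when $n=10^6$.

\subsection{Restored Validation Competes with the Best Iterate}

\begin{theorem}\label{general}{\bf (Selection among Stable Estimators)}
Let $u^0,\ldots,u^K$ be $(L,\eta)$-stable, let $0<\kappa\le1/(4L)$, and let $\hat\sigma\in(0,2\sigma]$ be fixed. Put $\Lambda:=\ln(8N(K+1)/\delta)$. For every $\mu$, with probability at least $1-\delta$, Algorithm \ref{rv} satisfies
\[
\|u^{\hat k}(\by)-\mu\|\le(1+3L\kappa)\min_k\|u^k(\by)-\mu\|
+\Big(9L+\frac{35}{\sqrt\kappa}\Big)\sigma\sqrt\Lambda+6\eta+\frac{5\sqrt n\,|\hat\sigma^2-\sigma^2|}{\sigma}\ .
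\]
\end{theorem}

\begin{proof}
Write $\theta:=L\kappa\le1/4$, $\Delta:=\sigma^2-\hat\sigma^2$, $E_j:=\|c^j-\mu\|$, and
\[
\omega:=|\Delta|\big(\sqrt n+\sqrt{2\Lambda}\big)/\sigma\ ,\qquad b:=8\sigma\sqrt{\Lambda/\kappa}\ .
\]
Below we exclude $1+N+N(K+1)+4(K+1)\le8N(K+1)$ events, each of probability at most $e^{-\Lambda}$.\medskip

\noindent\emph{Step 1: the training input is close to a replicate of $\by$.}
By Lemma \ref{split},
\[
(1-\kappa)y^0=(1-\kappa)\mu+\sigma_0\tilde z\ ,\qquad\tilde z\sim N(0,I)\ ,\qquad\sigma_0^2=\pi_0\sigma^2+(1-\pi_0)\hat\sigma^2\ .
\]
The unobserved vector $\tilde y:=\mu+\sigma\tilde z$ has the same distribution as $\by$. Put $\tilde\psi_k:=\|u^k(\tilde y)-\mu\|$ and $\tilde\rho:=\min_k\tilde\psi_k$. We exclude the event $\|\tilde z\|>\sqrt n+\sqrt{2\Lambda}$. We have
\[
x^j-\tilde y=\kappa(c^{j-1}-\mu)+(\sigma_0-\sigma)\tilde z\qquad\text{and}\qquad|\sigma_0-\sigma|\le(1-\pi_0)|\Delta|/\sigma\le2\kappa|\Delta|/\sigma\ .
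\]
Stability therefore gives, for all $j\ge1$ and all $k$,
\begin{equation}\label{g1}
\big|\,\|u^k(x^j)-\mu\|-\tilde\psi_k\,\big|\ \le\ \theta E_{j-1}+\omega/2+\eta\ .
\end{equation}

\noindent\emph{Step 2: each validation is accurate.}
Condition on $y^0,\ldots,y^{j-1}$. This fixes the candidates $v^k:=u^k(x^j)$. By Lemma \ref{split}, $y^j$ is conditionally $N(\mu^j,\sigma_j^2I)$, and after excluding one event we have $\|\mu^j-\mu\|\le\omega$. Since $\pi_j\ge\kappa2^{j-N-1}$, the same lemma gives
\[
2\sigma_j\sqrt{2\Lambda}\le2^{(N-j)/2}b\ .
\]
Let $v^\circ$ be a candidate nearest to $\mu^j$. Excluding $K+1$ events, we have
\[
(y^j-\mu^j)^T(v^k-v^\circ)\le\sigma_j\sqrt{2\Lambda}\,\|v^k-v^\circ\|\qquad\text{for all }k\ .
\]
Since $c^j$ is a candidate nearest to $y^j$,
\[
\|c^j-\mu^j\|^2-\|v^\circ-\mu^j\|^2\le2(y^j-\mu^j)^T(c^j-v^\circ)\le2\sigma_j\sqrt{2\Lambda}\,\big(\|c^j-\mu^j\|+\|v^\circ-\mu^j\|\big)\ .
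\]
Thus $\|c^j-\mu^j\|\le\|v^\circ-\mu^j\|+2\sigma_j\sqrt{2\Lambda}$, and so
\begin{equation}\label{g2}
E_j\ \le\ \min_k\|u^k(x^j)-\mu\|+2\omega+2^{(N-j)/2}b\ .
\end{equation}

\noindent\emph{Step 3: the errors contract.}
Let $B:=\tilde\rho+\frac52\omega+\eta$. By \eqref{g1} and \eqref{g2},
\begin{equation}\label{rec}
E_j\le B+\theta E_{j-1}+2^{(N-j)/2}b\qquad\text{for }1\le j\le N\ .
\end{equation}
We have $E_0=\sigma_0\|\tilde z\|/(1-\kappa)\le\frac83\sigma(\sqrt n+\sqrt{2\Lambda})$ and $\theta^{N-1}\le n^{-1/2}$, so that $\theta^{N-1}E_0\le b$. Unrolling \eqref{rec} gives
\[
E_{N-1}\le\frac B{1-\theta}+\frac{\sqrt2\,b}{1-\sqrt2\,\theta}+b\le\frac43B+4b\ .
\]
We now apply \eqref{g1} with $j=N$ and $k=\hat k$, followed by \eqref{rec}:
\begin{equation}\label{g3}
\tilde\psi_{\hat k}\ \le\ B+b+2\theta E_{N-1}+\omega/2+\eta\ \le\ (1+3\theta)\tilde\rho+5\omega+3\eta+3b\ .
\end{equation}

\noindent\emph{Step 4: the replicate and the data have nearly the same errors.}
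Let $\psi_k(\zeta):=\|u^k(\mu+\sigma\zeta)-\mu\|$. The function
\[
\varphi_k(\zeta):=\inf_{\bar\zeta}\big\{\psi_k(\bar\zeta)+L\sigma\|\zeta-\bar\zeta\|\big\}
\]
is $L\sigma$-Lipschitz, and stability gives $\psi_k-\eta\le\varphi_k\le\psi_k$. We apply \eqref{conc} to $\pm\varphi_k$ at both $z$ and $\tilde z$, which excludes $4(K+1)$ events. Then
\begin{equation}\label{g4}
\big|\,\|u^k(\by)-\mu\|-\tilde\psi_k\,\big|\ \le\ A:=2L\sigma\sqrt{2\Lambda}+\eta\qquad\text{for all }k\ .
\end{equation}
Together, \eqref{g3} and \eqref{g4} give
\[
\|u^{\hat k}(\by)-\mu\|\le(1+3\theta)\min_k\|u^k(\by)-\mu\|+3A+5\omega+3\eta+3b\ .
\]
Finally, $|\Delta|\le3\sigma^2$ and $\kappa\le1/4$ imply $5\omega\le5\sqrt n|\Delta|/\sigma+11\sigma\sqrt{\Lambda/\kappa}$. Collecting terms completes the proof.
\end{proof}

We now specialize to boosting. In part (ii) below, the minimization in Step (2.) of Algorithm \ref{rv} is over all $t\ge0$. The minimum is attained because the path is eventually constant.

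\begin{theorem}\label{main}{\bf (Stopping of $\FSe$ and $\FSz$)}
Let $0<\kappa\le1/8$. The following hold for every $\bX$ and every $\mu$.
\begin{itemize}
\item[(i)] Apply Algorithm \ref{rv} with $\hat\sigma=\sigma$ to the iterates $0,\ldots,K$ of $\FSe$. With probability at least $1-\delta$,
\[
\|\bX\beta^{\hat k}-\mu\|\le(1+6\kappa)\min_{k\le K}\|\bX\beta^k-\mu\|+42\,\sigma\sqrt{\frac{\ln(8N(K+1)/\delta)}{\kappa}}+12\,\varepsilon\sqrt K\ .
\]
\item[(ii)] Apply Algorithm \ref{rv} with $\hat\sigma=\sigma$ to the entire path of $\FSz$. With probability at least $1-\delta$,
\[
\|u_{\hat t}(\by)-\mu\|\le(1+6\kappa)\min_{t\ge0}\|u_t(\by)-\mu\|+C\sigma\sqrt{\frac{\ln\big((2n+\|\mu\|/\sigma)/\delta\big)}{\kappa}}\ .
\]
\item[(iii)] Let $\sigma$ be unknown, let $T$ and $\rho$ be as in Theorem \ref{cp}, and suppose that $\ln(4(K+1)/\delta)\le10^{-4}n$. Apply Algorithm \ref{rv} to $\{u_t:t\in T\}$, with $\hat\sigma^2$ given by \eqref{defcp} and rounded up to an integer power of $1+1/n$. With probability at least $1-2\delta$, either $\rho^2>10^{-4}n\sigma^2$ or
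\[
\|u_{\hat t}(\by)-\mu\|\le\Big(1+6\kappa+\frac{15\rho}{\sigma\sqrt n}\Big)\rho+C\sigma\sqrt{\frac{\ln(n(K+1)/\delta)}{\kappa}}\ .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) is Theorem \ref{general} with $L=2$ and $\eta=2\varepsilon\sqrt K$, since $18\le7/\sqrt\kappa$.\medskip

For (ii), take $\sigma=1$, $H:=2n+\|\mu\|$ and $\Lambda:=C_1\ln(H/\delta)$, where $C_1$ is a large absolute constant. We follow the proof of Theorem \ref{general}, now with $L=2$, $\eta=\omega=0$, $\mu^j=\mu$ and $\sigma_j^2=1/\pi_j$. That proof used the finiteness of the family only to establish \eqref{g2} and \eqref{g4}.

To prove \eqref{g2}, note that $\|u_t(x)\|\le2\|x\|$. By induction, $\|x^j\|\le2\|y^0\|\le2(H+2\sqrt\Lambda)$ outside the event excluded in Step 1. Cut the curve $\{u_t(x^j):t\ge0\}$ each time that $\|r_t(x^j)\|^2$ drops by $1/(2n)$. By \eqref{s3}, this gives an $n^{-1/2}$-net of the curve with at most $1+2n\|x^j\|^2$ points, determined by $y^0,\ldots,y^{j-1}$.

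Let $v^\circ$ be a point of the curve nearest to $\mu$, and let $\xi:=(y^j-\mu)/\sigma_j$. We exclude the event $\|\xi\|>\sqrt n+\sqrt{2\Lambda}$, and for each net point $v$ the event $\xi^T(v-v^\circ)>\sqrt{2\Lambda}\|v-v^\circ\|$. Then every $v$ on the curve satisfies $\xi^T(v-v^\circ)\le\sqrt{2\Lambda}\,(\|v-v^\circ\|+3)$. As in Step 2,
\[
E_j^2-\|v^\circ-\mu\|^2\le2\sigma_j\sqrt{2\Lambda}\,\big(E_j+\|v^\circ-\mu\|+3\big)\ ,
\]
whence $E_j\le\|v^\circ-\mu\|+2\sigma_j\sqrt{2\Lambda}+3$. Each of the last two terms is at most $2^{(N-j)/2}b/2$, so \eqref{g2} holds.

To prove \eqref{g4}, note that $t\mapsto\E\|r_t(\by)\|^2$ is continuous, nonincreasing and at most $H^2$. Divide $[0,\infty)$ into at most $H^2+1$ intervals on each of which it drops by at most one. For such an interval $J$ with left endpoint $s$, let
\[
G_J(\zeta):=\sup_{t\in J}\|r_t(\mu+\zeta)-r_s(\mu+\zeta)\|\ .
\]
This function is $2$-Lipschitz by \eqref{s1}, and $\E G_J(z)^2\le2$ by \eqref{s3}. We apply \eqref{conc} to $G_J$ and to $\pm\|u_s(\mu+\cdot)-\mu\|$, at both $z$ and $\tilde z$. This gives \eqref{g4} for all $t\ge0$, with $A=8\sqrt{2\Lambda}+2\sqrt2$.

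In total we have excluded at most $CH^4\Lambda$ events of probability $e^{-\Lambda}$ each. Their union has probability at most $\delta$ when $C_1$ is large enough, and (ii) follows.\medskip

For (iii), suppose that the event of Theorem \ref{cp} holds and that $\rho^2\le10^{-4}n\sigma^2$. The rounded value $\hat\sigma^2$ then lies in $[0.4\sigma^2,2\sigma^2]$ and satisfies
\[
5\sqrt n\,|\hat\sigma^2-\sigma^2|/\sigma\ \le\ 15\rho^2/(\sigma\sqrt n)+C\sigma\sqrt{\ln(4(K+1)/\delta)}\ .
\]
This interval contains at most $2n$ integer powers of $1+1/n$. We apply Theorem \ref{general} to each of these fixed values, with the same $w^0,\ldots,w^N$ and with failure probability $\delta/(2n)$. Outside an event of probability $\delta$ its conclusion holds for all of them, and hence for the one that is used.
\end{proof}

We close by interpreting these bounds. Take $\kappa$ of order $1/\ln n$, and suppose that $K$, $1/\delta$ and $\|\mu\|/\sigma$ are polynomial in $n$. Then the ratio of the achieved error to the best error on the path tends to one as soon as the best mean squared error is of larger order than $\sigma^2(\ln n)^2/n$. For $\FSe$ it suffices in addition that $K\varepsilon^2\le\sigma^2$, so that reaching arc length $t$ takes about $t^2/\sigma^2$ iterations. When $\sigma$ is unknown, the only further requirement is that the best mean squared error be $o(\sigma^2)$.

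Theorem \ref{general} applies beyond boosting. The fitted values of least squares with any convex penalty are $(1,0)$-stable. The same rule can therefore tune such methods, or choose between them and $\FSe$, at a cost logarithmic in the number of candidates.

Our results assume Gaussian noise and an exact search for the most correlated predictor, and they measure error at the design points. The rule computes the path before choosing a point on it. We have not optimized the numerical constants, and we do not know whether a leading constant of exactly one is compatible with a logarithmic remainder.

\appendix
\section{Appendix}
The first lemma rests on the Gaussian change of variables formula, in the form associated with Ramer \cite{Ramer}. The variance of the same quantity is computed in \cite{BZ}.

\begin{lemma}\label{ramer}
Let $v:\R^n\to\R^n$ be $L$-Lipschitz, let $S:=z^Tv(z)-\tr\nabla v(z)$, and let $0<\lambda\le1/(2L)$ and $\Lambda>0$. With probability at least $1-2e^{-\Lambda}$,
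\[
|S|\le\lambda\big(\tfrac12\|v(z)\|^2+\|\nabla v(z)\|_F^2\big)+\Lambda/\lambda\ .
\]
\end{lemma}

\begin{proof}
The map $\zeta\mapsto\zeta-\lambda v(\zeta)$ is a bi-Lipschitz bijection of $\R^n$. Writing $J:=\nabla v(z)$, the change of variables formula for Lipschitz maps \cite{EG} gives
\[
\E\Big[\det(I-\lambda J)\exp\big(\lambda z^Tv-\tfrac12\lambda^2\|v\|^2\big)\Big]=1\ .
\]
For $i\ge2$ we have $|\tr J^i|\le L^{i-2}\|J\|_F^2$. Therefore
\[
\ln\det(I-\lambda J)=-\sum_{i\ge1}\frac{\lambda^i\tr J^i}{i}\ \ge\ -\lambda\tr J-\lambda^2\|J\|_F^2\ ,
\]
and so $\E\exp\big(\lambda S-\lambda^2(\frac12\|v\|^2+\|J\|_F^2)\big)\le1$. Markov's inequality gives the upper bound on $S$. Replacing $v$ by $-v$ gives the lower bound.
\end{proof}

\begin{lemma}\label{split}
Let $\hat\sigma\in(0,2\sigma]$ be fixed and let $\Delta:=\sigma^2-\hat\sigma^2$. The vectors $y^0,\ldots,y^N$ of Algorithm \ref{rv} are jointly Gaussian with mean $\mu$, and
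\[
\mathrm{Cov}(y^i,y^j)=\big(\hat\sigma^2\,\mathbf 1\{i=j\}/\pi_j+\Delta\big)I\ .
\]
For $j\ge1$, the conditional distribution of $y^j$ given $y^0,\ldots,y^{j-1}$ is $N(\mu^j,\sigma_j^2I)$ with $\sigma_j^2\le4\sigma^2/\pi_j$. Moreover $\mu^j\sim N(\mu,s_j^2I)$ with $s_j\le|\Delta|/\sigma$.
\end{lemma}

\begin{proof}
The $n$ coordinates are independent and have the same covariance structure, so we consider one of them. As $\sum_i\pi_i=1$, the added noises in $y^i$ and $y^j$ have covariance $\hat\sigma^2(\mathbf 1\{i=j\}/\pi_j-1)$. Adding the variance $\sigma^2$ of $\by$ gives the first claim. The conditional variance is at most the unconditional one, which is $\hat\sigma^2(1/\pi_j-1)+\sigma^2\le4\sigma^2/\pi_j$.

Let $\Pi:=\sum_{i<j}\pi_i$ and $\bar y:=\Pi^{-1}\sum_{i<j}\pi_iy^i$. For each $i<j$, the covariance of $\bar y$ and $y^i$ equals $V:=\hat\sigma^2/\Pi+\Delta\ge\sigma^2$. Hence $\bar y$ has variance $V$, and $y^j-(\Delta/V)\bar y$ is independent of $y^0,\ldots,y^{j-1}$. It follows that $\mu^j=\mu+(\Delta/V)(\bar y-\mu)$ and $s_j^2=\Delta^2/V\le\Delta^2/\sigma^2$.
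\end{proof}

\end{document}
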